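# Stochastic Approximation with Gain 1/n and First Moments: Sharp Smoothness Thresholds for Parameter-Dependent Markov Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carè et al. (2019) proved that the solution of a parameter-dependent Poisson equation is Lipschitz continuous in the parameter. They assume uniform drift and minorization conditions, and Lipschitz continuity of the data in the norm weighted by the drift function $V$. We determine how far these conditions reach for projected stochastic approximation with gain $1/n$ and a mean field pointing strictly towards its root. For a scalar parameter they imply almost sure convergence. In every dimension $k\ge2$ they allow almost sure divergence, even when the mean field is $-\theta$. More generally, let the kernel have Hölder smoothness of order $s\ge1$, and let the update and its Lipschitz constant grow at most like $V/\log^aV$, $0\le a\le1$. Then convergence is guaranteed if and only if $s\ge k$ or $a+s/k>1$. If the mean field is also strongly monotone near its root, convergence is guaranteed if and only if $k=1$, $s>1$ or $a>0$.**

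## I. Introduction

Many procedures of recursive identification and adaptive control search for the root $\theta^*\in\mathbb R^k$ of a mean field

$$h_\theta=\int f_\theta(x)\,\mu_\theta^*(\mathrm dx),$$

where $\mu^*_\theta$ is the invariant measure of a Markov kernel $P_\theta$. The basic algorithm alternates a step of the chain with a correction of the parameter:

$$X_n\sim P_{\theta_{n-1}}(X_{n-1},\cdot),\qquad \theta_n=\Pi\Big(\theta_{n-1}+\frac1n f_{\theta_{n-1}}(X_n)\Big).\tag{1}$$

Here $\Pi$ is the Euclidean projection onto a compact convex set $D$.

In the approach of Benveniste, Métivier and Priouret [3], the noise in (1) is averaged by means of the Poisson equation

$$(I-P_\theta^*)u_\theta=f_\theta-h_\theta.\tag{2}$$

Carè, Csáji, Gerencsér, Gerencsér and Rásonyi [4], building on Hairer and Mattingly [9], gave four simple conditions under which $u_\theta$ is Lipschitz continuous in $\theta$, as a first step towards an analysis of such algorithms. Their theorem covers functions $f_\theta$ as large as the drift function $V$. Such functions need not have more than a first moment. The present paper asks whether the convergence of (1) can be added to the conclusions of [4] and, if not, what exactly is missing.

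Existing convergence theorems, such as those of [1] and [6], keep a polynomial gap between $f_\theta$ and $V$. Fort, Moulines, Schreck and Vihola [6] allow Hölder continuous kernels, but they need a drift condition for the $p$th power of a bound on $f_\theta$, with $p>1$. The recent analysis of heavy-tailed noise in [11] also assumes a moment of order $p>1$. For the scalar Robbins–Monro process, conditions of first moment type were studied by Goodsell and Hanson [8]. Elton [5] showed that the endpoint $p=1$ is delicate: identically distributed martingale differences obey the strong law under an $L\log L$ moment, but not always under a first moment.

We show that the answer depends on the dimension of the parameter. The conditions of [4] suffice for $k=1$ and fail for $k\ge2$. With only a first moment, the kernel needs smoothness of order $k$. With smoothness of order $1\le s<k$, a moment of type $L\log^aL$ suffices exactly when $a>1-s/k$. If the mean field is strongly monotone near its root and $k\ge2$, then the case $(s,a)=(1,0)$ treated in [4] is the only one in this scale for which convergence can fail. Throughout, the mean field is assumed to point strictly towards its root.

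Our examples contradict no theorem of [4]. They show that regularity of $u_\theta$ alone cannot close the gap, since in one of them $u_\theta$ does not depend on $\theta$. They use rare large jumps attached to disjoint regions of the parameter space, a device also used in [10, Proposition T.1] to destroy uniform integrability. The difficulty here is to make the algorithm visit each region at the right time.

Section II lists the conditions. Section III contains the examples, Theorems 1 and 2. Section IV proves the matching convergence results, Theorems 3 and 4, and combines the two sides in Corollary 1. Section V discusses their scope.

## II. A Brief Summary of the Markovian Framework

Let $\mathbf X$ be a measurable space, $\Theta\subset\mathbb R^k$ a bounded convex domain, and $D\subset\Theta$ a compact convex set. The kernels $P_\theta(x,\cdot)$ are jointly measurable in $(\theta,x)$. We write $\mu(\varphi)=\int\varphi\,\mathrm d\mu$ and $P_\theta^*\varphi(x)=\int\varphi(x')P_\theta(x,\mathrm dx')$. Recursion (1) runs for $n>n_0$, where $n_0\ge0$, from a point $(X_{n_0},\theta_{n_0})\in\mathbf X\times D$. The letters $c,C$ denote positive constants that may change from line to line.

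*Assumption 1 (Uniform Drift):* For some measurable $V\ge0$, $\gamma\in(0,1)$ and $K\ge0$, we have $P_\theta^*V\le\gamma V+K$ for all $\theta$.

*Assumption 2 (Local Minorization):* For some $R>2K/(1-\gamma)$, $\bar\alpha\in(0,1)$ and probability measure $\bar\mu$, we have $P_\theta(x,\cdot)\ge\bar\alpha\bar\mu$ for all $\theta$ and all $x\in\mathcal C=\{V\le R\}$.

Under these conditions $P_\theta$ has a unique invariant probability measure $\mu^*_\theta$ with $\mu_\theta^*(V)<\infty$, see [9, Theorem 3.2]. Fix $\beta>0$ with $\beta K\le\bar\alpha/2$ and put $W=1+\beta V$. Let $\mathcal L_V$ be the Banach space of measurable functions with finite norm $\|\varphi\|=\sup|\varphi|/W$.

*Definition 1:* Let $s\ge1$ and $m=\lceil s\rceil-1$. A map from $\Theta$ into a Banach space is *$s$-smooth* if it has bounded derivatives of orders $0,\dots,m$, and the $m$th derivative is Hölder continuous with exponent $s-m$. In particular, $1$-smooth means Lipschitz continuous.

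*Assumption 3($s$) (Smoothness of the Kernel):* The map $\theta\mapsto P_\theta^*$ is $s$-smooth in the operator norm of $\mathcal L_V$.

For $0\le a\le1$ set

$$w=\phi(W),\qquad \phi(t)=t/\log^a(e^2+t).$$

Note that $c\le w\le W$.

*Assumption 4($a$) (Size of the Update):* The functions $f_\theta$ are measurable, and for some $L_f$ and all $\theta,\theta'$,

$$|f_\theta|\le L_fw,\qquad |f_\theta-f_{\theta'}|\le L_f|\theta-\theta'|\,w.$$

*Remark 1:* For $(s,a)=(1,0)$ these are Assumptions 1–4 of [4], applied to each coordinate of $f_\theta$. By [4, Theorem 2], they imply that $h_\theta$ is Lipschitz continuous, and that the solution of (2) with $\mu_\theta^*(u_\theta)=0$ is Lipschitz continuous in the norm of $\mathcal L_V$. Increasing $s$ or $a$ strengthens the assumptions.

We use two conditions on the mean field.

*Assumption 5 (Stability):* There is an interior point $\theta^*$ of $D$ such that $\langle h_\theta,\theta-\theta^*\rangle<0$ for all $\theta\in D\setminus\{\theta^*\}$.

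By continuity, this implies $h_{\theta^*}=0$.

*Assumption 6 (Local Strong Monotonicity):* There are $\kappa_0>0$ and a closed ball $B\subset D$ centered at $\theta^*$ such that $\langle h_\theta-h_{\theta'},\theta-\theta'\rangle\le-\kappa_0|\theta-\theta'|^2$ for all $\theta,\theta'\in B$.

*Definition 2:* Recursion (1) has the *averaging property* if, for every real-valued family $(\varphi_\theta)$ satisfying Assumption 4($a$), almost surely

$$\frac1N\sum_{n=n_0+1}^N\Big(\varphi_{\theta_{n-1}}(X_n)-\mu^*_{\theta_{n-1}}(\varphi_{\theta_{n-1}})\Big)\longrightarrow0.\tag{3}$$

## III. Almost Sure Divergence below the Threshold

In this section $\Theta=\{|\theta|<2\}$, $D=\{|\theta|\le1\}$ and $\theta^*=0$.

***Theorem 1:*** Let $1\le s<k$ and $0\le a\le1-s/k$. There are families $(P_\theta)$ and $(f_\theta)$ satisfying Assumptions 1, 2, 3($s$), 4($a$) and 5, and a starting time $n_0$, with the following property. For Lebesgue-almost every $\theta_{n_0}\in D$ and every $X_{n_0}$, the averaging property fails and

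$$\mathbb P\big(|\theta_n|=1\text{ for infinitely many }n\big)=1.\tag{4}$$

Moreover, the centered solution of the Poisson equation (2) does not depend on $\theta$.

The example has the form

$$\mathbf X=\mathbb R^k,\quad P_\theta(x,\cdot)=\mu_\theta,\quad f_\theta(x)=g(\theta)+x,\quad V(x)=|x|\log^a(e^2+|x|).\tag{5}$$

The idea is that an $s$-smooth bump of radius $\varepsilon$ can have height $\varepsilon^s$, and that about $\varepsilon^{-k}$ disjoint bumps fit into a bounded region. The field $g$ leads the iterates through all of them, reaching the $j$th at a time of order $e^j$. That bump produces rare jumps of size of order $e^j$. To cover the critical case $a=1-s/k$, we use bumps of many different radii.

We need three geometric lemmas. Their constants depend only on $k$ and $s$, and not on the integer $M$ below. Write $\theta=(y,\theta^\perp)\in\mathbb R\times\mathbb R^{k-1}$, and let $e_1,\dots,e_k$ be the coordinate vectors.

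***Lemma 1:*** Let $s,a$ be as in Theorem 1. For every power of two $M$ there are an integer $T$ and a smooth curve $\Gamma:[-2,T+2]\to\mathbb R^k$, with speed $v=|\Gamma'|$, such that:

(a) $\Gamma(t)=e^{-t/2}e_1$ for $t\le0$, while $|\Gamma(t)|\le1$ and $\langle\Gamma(t),e_1\rangle\ge c$ for $t\ge0$;

(b) $ce^{-t/2}\le v(t)\le C$, $\ |\Gamma''(t)|\le Cv(t)$ and $\langle\Gamma'(t),\Gamma(t)\rangle\le-ce^{-t/2}$;

(c) $|\Gamma(t)-\Gamma(t')|\ge c\,v(t)\min(1,|t-t'|)$ for all $t,t'$;

(d) $\sum_{j=1}^Tv(j)^sj^{-a}\ge cM^{1-s/k}$.

*Proof:* We first construct a polygonal path $q_0$ in $\mathbb R\times[0,1]^{k-1}$ that traverses one edge per unit of time. Set $q_0(t)=te_1$ for $t\le2$. Let $Q$ run through the list

$$1,\,2,\,4,\,\dots,\,M,\,2M,\,3M,\,\dots,\,2^MM.$$

For each $Q$ the path visits every point of the grid $\{0,1/Q,\dots,1\}^{k-1}$ once, with its first coordinate fixed. It does so in the usual back-and-forth order, from one corner to another. It then leaves this layer by an exit edge of length $1/Q$ in direction $e_1$. Let $T$ be the time at which the last exit edge is completed, and continue straight at the same speed afterwards. Since $\sum1/Q\le3$, the path stays in a fixed box on $[-2,T+2]$.

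Let $\ell(t)$ be the length of the current edge. It is nonincreasing, it drops by a factor of at most two at a time, and each value is used for at least two edges. Hence $\ell(t)\ge ce^{-t/2}$. We claim that

$$|q_0(t)-q_0(t')|\ge c\,\ell(t)\min(1,t'-t),\qquad t<t'.\tag{6}$$

Consecutive edges are orthogonal or have the same direction, which gives (6) on equal or consecutive edges. An edge in layer $Q$ is at distance at least $1/Q$ from every later nonconsecutive edge. Indeed, the two are either disjoint edges of one lattice of mesh $1/Q$, or their first coordinates differ by at least $1/Q$. For an exit edge, the same argument with the mesh of the next layer gives distance at least $1/(2Q)$. The straight initial and final pieces are treated in the same way. This proves (6).

Let $q_1$ be the convolution of $q_0$ with an even smooth probability density supported in $[-\delta,\delta]$, where $\delta\le1/4$. Then $|q_1-q_0|\le C\delta\ell$ and $|q_1'|+|q_1''|\le C_\delta\ell$. For a small fixed $\delta$, estimate (6) therefore persists when $t'-t\ge1/2$. When $t'-t<1/2$, the difference quotient of $q_1$ is a convex combination of two consecutive edge vectors, so (6) persists as well.

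Fix a smooth nondecreasing function $\eta$ with $\eta(t)=0$ for $t\le0$ and $\eta'(t)=e^{-t/2}$ for $t\ge1$. We have $|\eta'|+|\eta''|\le C\ell$ and $\eta(t')-\eta(t)\le C\ell(t)\min(1,t'-t)$. Thus, for a small fixed $\delta'>0$, the curve $q=q_1+\delta'\eta e_1$ still satisfies (6) and $|q'|+|q''|\le C\ell$. In addition, the first coordinate of $q'(t)$ is at least $ce^{-t/2}$.

Finally, put $\Gamma=\Xi\circ q$, where

$$\Xi(t,z)=e^{-t/2}\,(1,z)/\sqrt{1+|z|^2}.$$

The map $\Xi$ is a diffeomorphism onto $\{y>0\}$, so it is bi-Lipschitz on our fixed box. Also $|\Xi(t,z)|=e^{-t/2}$. This gives $c\ell\le v\le C\ell$ and (a)–(c).

It suffices to prove (d) for $a=1-s/k$. The layer $Q=lM$, $1\le l\le2^M$, has $(Q+1)^{k-1}$ edges including its exit edge, and is completed by time $ClQ^{k-1}$. Its contribution to the sum is at least

$$c\,Q^{k-1-s}\,(lQ^{k-1})^{-a}=c\,M^{-s/k}/l.$$

Summing over $l$ proves (d). ■

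Next we make $\Gamma$ an attracting orbit. Let $g_0(\theta)=-(y/2,\theta^\perp)$. For a small constant $c_1$ consider the tube

$$\mathcal T=\{\Gamma(t)+d:\ -2\le t\le T+2,\ d\perp\Gamma'(t),\ |d|\le c_1e^{-t/2}\}.$$

***Lemma 2:*** For suitable $c_0,c_1\in(0,1)$, the tube lies in $\{y\ge c_0,\ |\theta|\le3\}$, and any two of its points $\theta=\Gamma(t)+d$ and $\theta'=\Gamma(t')+d'$ satisfy

$$|\theta-\theta'|\ge c\,v(t)\min(1,|t-t'|).\tag{7}$$

Furthermore, there is an odd vector field $g_M$ on $\mathbb R^k$, with Lipschitz constant at most $C$, such that:

- $g_M=g_0$ outside $\Omega=\{|y|\ge c_0,\ |\theta|\le5/4\}$;
- $g_M(\Gamma(t)+d)=\Gamma'(t)-d$ on $\mathcal T$;
- $\langle g_M(\theta),\theta\rangle<0$ for $\theta\ne0$.

*Proof:* The location of the tube follows from (a). To prove (7) we may assume $v(t)\ge v(t')$, so that $|d|+|d'|\le Cc_1v(t)$. By (b), $v$ changes by a bounded factor in unit time. For $|t-t'|\le t_0\le1$ we get

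$$\begin{aligned}\langle\theta'-\theta,\Gamma'(t)\rangle&=\langle\Gamma(t')-\Gamma(t),\Gamma'(t)\rangle+\langle d',\Gamma'(t)-\Gamma'(t')\rangle\\&=v(t)^2(t'-t)\big(1+O(t_0+c_1)\big).\end{aligned}$$

This gives (7) in that range if $t_0$ and $c_1$ are small. For $|t-t'|>t_0$, use (c) and decrease $c_1$ further.

Both $|\Gamma'(t)-\Gamma'(t')|$ and $|d-d'|$ are at most $|\theta-\theta'|+Cv(t)\min(1,|t-t'|)$. By (7), the formula $\Gamma'(t)-d$ therefore defines a field on $\mathcal T$ with Lipschitz constant at most $C$. It equals $g_0$ for $t\le0$. For small $c_1$, its inner product with $\theta$ is

$$\langle\Gamma',\Gamma\rangle-\langle d,\Gamma\rangle-|d|^2\le-ce^{-t/2}.$$

Extend the difference between this field and $g_0$ to a Lipschitz map on $\mathbb R^k$, coordinate by coordinate. Multiply it by a fixed smooth cutoff that is supported in $\Omega\cap\{y>0\}$ and equals one on the part $t\ge0$ of the tube. Add the product and its odd reflection to $g_0$, and call the result $\tilde g$. Then set

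$$g_M(\theta)=\tilde g(\theta)-\big(\langle\tilde g(\theta),\theta\rangle/|\theta|^2+\varepsilon\big)^+\theta,\qquad g_M(0)=0.$$

For small $\varepsilon\in(0,1/2]$, depending on $M$, the correction vanishes on $\mathcal T$ and outside $\Omega$. Its Lipschitz constant is bounded independently of $M$, and $\langle g_M(\theta),\theta\rangle\le-\varepsilon|\theta|^2$. ■

The lemma implies that

$$|\langle g_M(\theta),e_1\rangle|\le C_0|y|,\tag{8}$$

with $C_0$ independent of $M$. Let $B_j$, $1\le j\le T$, be the ball with center $\Gamma(j)$ and radius $\varrho_j=c_2v(j)$. We fix $c_2$ so small that $\varrho_j\le1$, the balls are disjoint and lie in $\Omega\cap\{y>0\}$, and every point $\Gamma(t)+d\in\mathcal T\cap B_j$ has $|t-j|<1$. This is possible by (a) and (7).

***Lemma 3:*** There is $c_3>0$ with the following property. Suppose $N\ge1/c_3$, and let $\theta_N=(y,\theta^\perp)$ satisfy $1\le y\le e^{1/2}$ and $|\theta^\perp|\le c_3$. Define $\theta_{n+1}=\theta_n+g_M(\theta_n)/(n+1)$. Then there is $N'\le Ne^{T+4}$ such that $\theta_N,\dots,\theta_{N'}\in\mathcal T$, and for each $j$, among the times $N\le n<N'$:

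- $\theta_n\in B_j$ only if $n\le Ne^{j+3}$;
- $|\theta_n-\Gamma(j)|\le\varrho_j/2$ for at least $ce^j$ values of $n$.

*Proof:* We show by induction that $\theta_n=\Gamma(t_n)+d_n\in\mathcal T$ with

$$|t_n-\log(n/N)|\le2,\qquad |d_n|\le Cc_3(N/n)^{3/4},\tag{9}$$

up to the first time $N'$ at which $t_{N'}\ge T+1$. Initially $t_N\in[-1,0]$. Put $\varepsilon=1/(n+1)$ and $v=v(t_n)$. By (b) and (9), $|d_n|/v\le Cc_3(N/n)^{1/4}$. Taylor's formula gives

$$\theta_{n+1}=\Gamma(t_n+\varepsilon)+(1-\varepsilon)d_n+O(\varepsilon^2v).$$

The function $H(t)=\langle\theta_{n+1}-\Gamma(t),\Gamma'(t)\rangle$ thus satisfies $H(t_n+\varepsilon)=O(\varepsilon v|d_n|+\varepsilon^2v^2)$. For small $c_3$ it also satisfies $H'\le-v^2/2$ on $[t_n,t_n+2\varepsilon]$. Hence it has a zero $t_{n+1}$ in this interval, with

$$|t_{n+1}-t_n-\varepsilon|\le C\varepsilon\big(|d_n|/v+\varepsilon\big).\tag{10}$$

This zero minimizes $|\theta_{n+1}-\Gamma(t)|$ on the interval. Therefore $|d_{n+1}|\le(1-\varepsilon)|d_n|+C\varepsilon^2$, where $C$ depends only on the bound for $\Gamma''$. Iterating, we get

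$$(n+1)|d_{n+1}|\le Nc_3+C\log\frac{n+1}N,$$

which gives the second bound in (9). The errors (10) accumulated so far add up to at most $Cc_3$, which gives the first. For small $c_3$ the two bounds imply $|d_{n+1}|\le c_1e^{-t_{n+1}/2}$. This closes the induction.

The bounds on $N'$ and on the times of visits to $B_j$ follow from (9). If $|t_n-j|\le1$, then $|\theta_n-\Gamma(j)|\le Cv(j)(|t_n-j|+c_3)$. For small $c_3$, this is at most $\varrho_j/2$ whenever $|t_n-j|\le c$. The increments of $t_n$ near $j$ are at most $Cc_3e^{-j}$, so at least $ce^j$ of the $t_n$ fall in this window. ■

*Proof of Theorem 1:* Fix $n_0\ge C_0$ and let $\theta_{n_0}$ be uniform on $D$. Fix a smooth, radial, radially nonincreasing function $\zeta$ that equals one for $|\theta|\le1/2$ and zero for $|\theta|\ge1$. We call the event $X_n\ne0$ a jump.

We construct models $m=0,1,\dots$ of the form (5), each with the following properties.

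- The field $g$ and the mean field are Lipschitz continuous and have negative inner product with every $\theta\ne0$. The field $g$ satisfies (8).
- The measures $\mu_\theta$ have a common bounded support and are absolutely continuous apart from an atom at $0$.
- We have $g=g_0$ and $\mu_\theta=\delta_0$ on a ball $\{|\theta|<\bar r_m\}$.

Model $0$ has $g=g_0$, $\mu_\theta=\delta_0$ and $\bar r_0=1$.

*Step 1: Approaching the root.* In model $m-1$ the noise is bounded, so

$$\mathbb E\big[|\theta_n|^2\mid\text{past}\big]\le|\theta_{n-1}|^2+\tfrac2n\langle h_{\theta_{n-1}},\theta_{n-1}\rangle+O(n^{-2}).$$

The supermartingale convergence theorem and $\sum1/n=\infty$ give $\theta_n\to0$ almost surely. Also, almost surely $y_n\ne0$ for all $n$: steps without a jump preserve this by (8), and jumps have densities. Eventually the path follows the linear field $g_0$ without noise, so $|\theta_n^\perp|/|y_n|\to0$ and $|\theta_n|/|\theta_{n-1}|\to1$.

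Let $N(r)$ be the first time at which $|\theta_n|\le3r/2$. As $r\to0$, almost surely $N(r)\to\infty$ and $\theta_{N(r)}/r\to\pm\frac32e_1$. We can therefore choose $r=r_m<\bar r_{m-1}/3$, and then $N_+$, so that the following holds with probability at least $1-2^{-m}$: we have $\max(m,1/c_3)\le N(r)\le N_+$, and one of $\pm\theta_{N(r)}/r$ is an admissible starting point in Lemma 3.

*Step 2: Inserting the jumps.* To obtain model $m$, replace $g(\theta)$ by $rg_M(\theta/r)$ on $\{|\theta|\le3r\}$, with $M$ to be chosen. For $1\le j\le T$ put

$$J_j=5N_+e^{j+3},\qquad\omega_j(\theta)=(r\varrho_j)^s\sum_\pm\zeta\Big(\frac{\theta\mp r\Gamma(j)}{r\varrho_j}\Big).$$

Move mass $\omega_j(\theta)/(J_j\log^aJ_j)$ from the atom of $\mu_\theta$ to the uniform distribution on the two unit balls centered at $\pm J_je_1$. These jumps have mean zero. Put $\bar r_m=c_0r_m/4$. The three listed properties are preserved.

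The two models agree until time $N(r)$. On the event of Step 1, the path then follows the sequence of Lemma 3, scaled by $\pm r$, until it jumps or reaches time $N'$. The sum of the jump probabilities along this sequence is at least

$$\sum_{j=1}^T ce^j\,\frac{(r\varrho_j)^s}{J_j\log^aJ_j}\ \ge\ c(r,N_+)\,M^{1-s/k},$$

by Lemma 1(d). Choose $M$ so large that the conditional probability of no jump is at most $2^{-m}$.

A first jump of type $j$ occurs at a time $n\le N_+e^{j+3}+1$, so $|X_n|\ge J_j-1\ge2n$. Without the jump the iterate would lie in $D$. Hence with it $|\theta_n|=1$.

Put $n_m=\lceil N_+e^{T+4}\rceil$. Let $E_m$ be the event that for some $n\in[m,n_m]$,

$$|\theta_n|=1,\qquad|X_n|\ge n,\qquad|\theta_i|\ge c_0r_m\ \text{ for all }n_0\le i\le n.$$

We have shown that $\mathbb P(E_m)\ge1-2^{1-m}$ in model $m$.

*Step 3: Passing to the limit.* The modifications take place in disjoint shells shrinking to $0$, so they define a limit model. All modifications after the $m$th lie in $\{|\theta|<c_0r_m\}$ and do not affect $\mathbb P(E_m)$. By the Borel–Cantelli lemma, (4) holds and $|X_n|\ge n$ infinitely often. The latter rules out (3) for some coordinate of $f_\theta$. By Fubini's theorem, both statements hold for almost every initial value.

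It remains to check the assumptions. The field $g-g_0$ is a sum of uniformly Lipschitz maps with disjoint supports, so $g$ is Lipschitz continuous. Since $w(x)$ is comparable to $1+|x|$, Assumption 4($a$) holds.

Enumerate the bumps of all stages in one sequence $(\omega_j)$. Then

$$P_\theta^*\varphi=\varphi(0)+\sum_j\omega_j(\theta)\Lambda_j(\varphi),\tag{11}$$

where the $\Lambda_j$ are uniformly bounded functionals on $\mathcal L_V$, thanks to the normalization by $J_j\log^aJ_j$. The $\omega_j$ are $s$-smooth with a common bound and have disjoint supports. Any difference or Taylor remainder between two points involves at most two of them. Thus $\theta\mapsto(\omega_j(\theta))_j$ is $s$-smooth with values in $\ell^1$, and Assumption 3($s$) follows.

By (11), $\sup_\theta\mu_\theta(V)<\infty$, which gives Assumption 1. Assumption 2 holds with $\bar\mu=\delta_0$, since $\mu_\theta(\{0\})\ge3/4$. Finally $h_\theta=g(\theta)$, so Assumption 5 holds and $u_\theta(x)=x$. ■

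The mean field of this example is intricate. Under the original conditions of [4], it can be replaced by any stable Lipschitz field, using jumps so rare that the algorithm does not notice them in time.

***Theorem 2:*** Let $k\ge2$, and let $\bar h:\Theta\to\mathbb R^k$ be Lipschitz continuous with $\langle\bar h(\theta),\theta\rangle<0$ for $\theta\ne0$, for instance $\bar h(\theta)=-\theta$. There are families satisfying Assumptions 1, 2, 3($1$) and 4($0$), with $h_\theta=\bar h(\theta)$, and a starting time $n_0$, such that for almost every $\theta_{n_0}\in D$ the averaging property fails and (4) holds.

*Proof:* We repeat the construction with $s=1$ and $a=0$, adding one operation at the end of each stage. The functions

$$\zeta_i(\theta)=\zeta(2^{i-2}\theta)-\zeta(2^{i-1}\theta),\qquad i\ge0,$$

form a partition of unity on $\Theta\setminus\{0\}$, and $\zeta_i$ is supported in $\{2^{-i}\le|\theta|\le2^{2-i}\}$.

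After Step 2 of stage $m$, treat each index $i$ with $2^{2-i}\ge c_0r_m$ that has not been treated before. The support of $\zeta_i$ lies in $\{|\theta|\ge\bar r_m\}$, where $g$ will not change again. For each $l\le k$ and each sign, move mass

$$\zeta_i(\theta)\,\langle\bar h(\theta)-g(\theta),e_l\rangle^\pm\big/J_i'\tag{12}$$

from the atom to the uniform distribution on the unit ball centered at $\pm J_i'e_l$. Here the superscript denotes the positive or negative part. Whatever the value of $J'_i$, this adds $\zeta_i(\bar h-g)$ to the mean field.

Take $J_i'\ge1$ so large that the total mass moved for index $i$ is at most $2^{-i-m-3}/n_m$ for every $\theta$. Then $\mathbb P(E_m)$ decreases by at most $2^{-m}$, and the atom always retains mass at least $1/2$.

The mean field of model $m$ is pointwise a convex combination of $g$ and $\bar h$, so the induction continues. Later modifications again lie in $\{|\theta|<c_0r_m\}$. The limit model has mean field $\bar h$, and the Borel–Cantelli argument is unchanged.

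Finally, $|\bar h(\theta)-g(\theta)|\le C|\theta|$ and $|\nabla\zeta_i|\le C2^i$. Hence the numerators in (12) are uniformly bounded and uniformly Lipschitz continuous. Only a bounded number of them are nonzero at any point. They can therefore be included in (11), and the assumptions are verified as before. ■

## IV. Almost Sure Convergence above the Threshold

We now show that the examples cannot be improved. The first result is the converse of Theorem 1.

***Theorem 3:*** Let Assumptions 1, 2, 3($s$) and 4($a$) hold, with $s\ge1$ and $0\le a\le1$. If $s\ge k$ or $a>1-s/k$, then (1) has the averaging property for every initial condition. If Assumption 5 also holds, then $\theta_n\to\theta^*$ almost surely.

The proof combines the splitting technique of [2] and [12] with Kolmogorov's truncation method. Assumptions 1–4 are in force throughout this section. Define the sub-Markov operators

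$$Q_\theta\varphi=P_\theta^*\varphi-\bar\alpha\,\mathbf 1_{\mathcal C}\,\bar\mu(\varphi).$$

***Lemma 4:*** There is $\lambda\in(0,1)$ such that $Q_\theta W\le\lambda^2W$ and $Q_\theta w\le\lambda w$. Moreover,

$$|(Q_\theta-Q_{\theta'})\varphi|\le C|\theta-\theta'|^{1/2}w\quad\text{whenever }|\varphi|\le w.\tag{13}$$

*Proof:* On $\mathcal C$ we have $Q_\theta W\le1-\bar\alpha/2+\gamma\beta V$. Outside $\mathcal C$ we have $Q_\theta W/W\le(1+\beta K+\gamma\beta R)/(1+\beta R)<1$. This proves the first claim.

Direct differentiation shows that $\phi$ is concave and $1/2\le t\phi'(t)/\phi(t)\le1$. Thus $\phi(bt)\le\max(b,\sqrt b)\,\phi(t)$ for $b\ge0$. Since $\phi(0)=0$, Jensen's inequality gives $\eta(w)\le\phi(\eta(W))$ for every sub-probability measure $\eta$. Apply this to $Q_\theta(x,\cdot)$ and to $\frac12|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)|$, and recall that $\Theta$ is bounded. ■

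The drift condition gives $\inf V\le K/(1-\gamma)$. Hence $\mathcal C$ is nonempty and $\bar\mu(W)<\infty$. Fix $\rho\in(1,1/\lambda)$ and define the measures

$$\nu_\theta(\varphi)=\sum_{i\ge0}\bar\mu(Q_\theta^i\varphi),\qquad\tilde\nu_\theta(\varphi)=\sum_{i\ge0}\rho^i\,\bar\mu(Q_\theta^i\varphi).$$

We have $\nu_\theta(P_\theta^*\varphi)=\nu_\theta(\varphi)+(\bar\alpha\nu_\theta(\mathcal C)-1)\bar\mu(\varphi)$. Taking $\varphi=1$ shows that the last term vanishes. Therefore

$$\mu_\theta^*=\nu_\theta/\nu_\theta(1)\le\nu_\theta\le\tilde\nu_\theta.$$

All three families are $s$-smooth with values in the dual of $\mathcal L_V$. Indeed, the map $A\mapsto(I-A)^{-1}$ has bounded derivatives of every order on $\{\|A\|\le\rho\lambda^2\}$.

***Lemma 5:*** Let $0\le\Phi_n\le Cw$, with $\Phi_n\to0$ uniformly on each sublevel set of $V$. Then the functions $\theta\mapsto\tilde\nu_\theta(\varphi)$ and $\theta\mapsto\mu^*_\theta(\varphi)$ tend to zero uniformly in $\theta$ and in $|\varphi|\le\Phi_n$. If $s>1$ or $a>0$, so do their Lipschitz constants on $D$.

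*Proof:* The functions $\theta\mapsto\tilde\nu_\theta(\Phi_n)$ are uniformly Lipschitz on a bounded set, and tend to zero pointwise by dominated convergence. This proves the first claim. If $a>0$, then $\|\Phi_n\|\to0$, which proves the second. If $s>1$, each function $F$ in question satisfies $|\nabla F|\le2\sup|F|/t+Ct^{\min(s,2)-1}$ on $D$ for small $t>0$, by Taylor's formula. Let $n\to\infty$ and then $t\to0$. ■

Fix any $p\in(1,3/2)$, and set

$$\psi(t)=\min(t^p,t^{1/2}),\qquad b_n(\theta)=\tilde\nu_\theta\big(\psi(w/n)\big),\qquad\chi_n=\min(1,n/w).$$

We have $\psi(t)\le t$, and comparison with an integral gives $\sum_n\psi(t/n)\le Ct$. Using Lemma 5 with $\Phi_n=n\psi(w/n)$, we obtain

$$\sup_\theta\sum_nb_n(\theta)<\infty,\qquad\sup_\theta\,nb_n(\theta)\to0.\tag{14}$$

We realize (1) as follows. With probability $\bar\alpha\mathbf 1_{\mathcal C}(X_{n-1})$, draw $X_n$ from $\bar\mu$ and call $n$ a regeneration time. Otherwise draw it from the normalized kernel $Q_{\theta_{n-1}}$. From a state $x$, the probability of $i$ steps without regeneration is at most $\lambda^{2i}W(x)$. So the regeneration times $T_1<T_2<\cdots$ are almost surely finite.

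Consider a cycle that starts at a regeneration time $n$ with $\theta_{n-1}=\theta$, and ends just before the next one. Write $Y_i=X_{n+i}$, with the convention that all functions of $Y_i$ vanish once the cycle has ended. Put $S_i=\sum_{j=0}^iw(Y_j)$ and $S=\lim_iS_i$. Within the cycle,

$$|\theta_{n+i}-\theta|\le L_fS_i/n.\tag{15}$$

The next lemma compares such a cycle with one in which the parameter is frozen.

***Lemma 6:*** There is $\delta\in(0,1]$ such that for all $n\ge1$, $\theta\in D$ and $|\varphi|\le w$,

$$\mathbb E\min(1,S/n)^p\le Cb_n(\theta),\tag{16}$$

$$\Big|\mathbb E\Big[\sum_i\varphi(Y_i);\,S\le\delta n\Big]-\nu_\theta(\chi_n\varphi)\Big|\le Cnb_n(\theta).\tag{17}$$

*Proof:* Let $\tau=\min\{i:S_i>\delta n\}$, with $\tau=\infty$ if $S\le\delta n$. Put

$$A=\sum_i\rho^i\,\mathbb E\big[\psi(w(Y_i)/n);\,i\le\tau\big].$$

This is finite, since $\mathbb Ew(Y_i)\le\lambda^i\bar\mu(w)$. For $r\in\{1,\rho\}$ let $u=\sum_{l\ge0}r^lQ_\theta^l\varphi$. Then $|u|\le Cw$ and $u=\varphi+rQ_\theta u$. Telescoping the sequence $r^i\mathbb E[u(Y_i);i\le\tau]$, which tends to zero, gives

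$$\bar\mu(u)=\sum_ir^i\,\mathbb E[\varphi(Y_i);i\le\tau]+\mathbb E[r^{\tau+1}Q_\theta u(Y_\tau);\tau<\infty]+\mathcal E,\tag{18}$$

where $\mathcal E=\sum_ir^{i+1}\mathbb E[(Q_\theta-Q_{\theta_{n+i}})u(Y_i);i<\tau]$.

To bound $\mathcal E$, use (13), (15) and $S_i^{1/2}\le\sum_{j\le i}w(Y_j)^{1/2}$. Then condition on the history up to $Y_j$:

$$\begin{aligned}|\mathcal E|&\le Cn^{-1/2}\sum_j\sum_{i\ge j}\rho^i\,\mathbb E\big[w(Y_i)w(Y_j)^{1/2};\,j<\tau\big]\\&\le Cn\sum_j\rho^j\,\mathbb E\big[(w(Y_j)/n)^{3/2};\,j<\tau\big]\ \le\ Cn\,\delta^{3/2-p}A.\end{aligned}$$

The constant does not depend on $\delta$, so we can fix $\delta$ such that $|\mathcal E|\le nA/2$.

Take $r=\rho$ and $\varphi=n\psi(w/n)$ in (18). The middle term is nonnegative, and we get $A\le2b_n(\theta)$. Moreover,

$$\min(1,S/n)\le\delta^{-1}\sum_{i\le\tau}\min(1,w(Y_i)/n).$$

Hölder's inequality in the form $(\sum x_i)^p\le C\sum\rho^ix_i^p$ now yields (16). In particular, $\mathbb P(\tau<\infty)\le Cb_n(\theta)$.

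For (17), apply (18) with $r=1$ to $\chi_n\varphi$, which is bounded by $\min(w,n)$. On $\{\tau=\infty\}$ we have $\chi_n(Y_i)=1$ throughout the cycle. On $\{\tau<\infty\}$ we have $\sum_{i\le\tau}|\chi_n\varphi(Y_i)|\le2n$. Finally,

$$|Q_\theta u|\le\sum_{l\ge1}\min(\lambda^lw,n)\le C\sqrt{nw}\le Cn\big(1+\psi(w/n)\big).$$

So the left side of (17) is at most $Cn(\mathbb P(\tau<\infty)+A)\le Cnb_n(\theta)$. ■

This reduces convergence to the finiteness of one series. Write $\hat\theta_m=\theta_{T_m-1}$.

***Proposition 1:*** Suppose that almost surely

$$\sum_mb_{T_m}(\hat\theta_m)<\infty.\tag{19}$$

Then (1) has the averaging property. Under Assumption 5, also $\theta_n\to\theta^*$ almost surely.

*Proof:* Let $S^{(m)}$ be the value of $S$ for the $m$th cycle, and let $\mathcal G_m$ be the history just before $X_{T_m}$ is drawn. A series of nonnegative adapted terms converges almost surely where the series of their conditional means does. Thus (16) and (19) give, almost surely,

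$$\sum_m(S^{(m)}/T_m)^2<\infty,\quad\text{and hence}\quad\sum_nw(X_n)^2/n^2<\infty.\tag{20}$$

Centering preserves Assumption 4($a$), so in (3) we may assume $\nu_\theta(\varphi_\theta)=0$. Let $Z_m$ be the sum of $\varphi_{\hat\theta_m}(X_n)$ over the $m$th cycle if $S^{(m)}\le\delta T_m$, and zero otherwise.

By (16), $\mathbb E[Z_m^2\mid\mathcal G_m]/T_m^2\le Cb_{T_m}(\hat\theta_m)$. Hence the martingale series $\sum_m(Z_m-\mathbb E[Z_m\mid\mathcal G_m])/T_m$ converges almost surely. By (17), with $n=T_m$ and $\theta=\hat\theta_m$,

$$|\mathbb E[Z_m\mid\mathcal G_m]|\le C\nu_\theta\big((w-n)^+\big)+Cnb_n(\theta).$$

This tends to zero by Lemma 5 and (14).

For large $m$, the contribution of the $m$th cycle to the sum in (3) differs from $Z_m$ by at most $C(S^{(m)})^2/T_m$, by (15) and (20). Kronecker's lemma, (20) and $T_m\ge m$ now show that the first $m$ cycles contribute $o(T_m)$. Any part of the $m$th cycle contributes at most $CS^{(m)}=o(T_m)$. This proves (3).

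Under Assumption 5, take $\varphi_\theta=2\langle\theta-\theta^*,f_\theta\rangle$ and denote the left side of (3) by $\bar e_N$. Put

$$U_n=|\theta_n-\theta^*|^2-\bar e_n+L_f^2\sum_{i>n}w(X_i)^2/i^2.$$

Then $U_n-|\theta_n-\theta^*|^2\to0$. Since $\Pi$ is nonexpansive,

$$U_n\le U_{n-1}+\frac1n\Big(2\langle\theta_{n-1}-\theta^*,h_{\theta_{n-1}}\rangle+\bar e_{n-1}\Big).$$

Fix $\varepsilon>0$. For large $n$, the sequence decreases by at least $c_\varepsilon/n$ whenever $U_{n-1}\ge\varepsilon$, and it never increases by more than $1/n$. Hence $\limsup U_n\le\varepsilon$. ■

By (14), the series $\sum b_n(\theta)$ converges for each fixed $\theta$. In (19), however, each term is evaluated at a different point. This is where the dimension enters, through the Sobolev embedding $W^{k,1}(\mathbb R^k)\subset L^\infty$.

***Lemma 7:*** Let $1\le s\le k$, and let $F=(F_j)_{j\ge1}:\Theta\to\ell^1$ be $s$-smooth. Then for all $J\ge1$,

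$$\sum_{j\le J}\sup_D|F_j|\le CJ^{1-s/k}.$$

*Proof:* After multiplication by a smooth cutoff equal to one on $D$, we may assume that $F$ is $s$-smooth on $\mathbb R^k$ and compactly supported. Fix a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k$. Let $F^t$ be the convolution of $F$ with this kernel at scale $t\le1$. Subtracting the Taylor polynomial of $F$ of degree $\lceil s\rceil-1<k$ gives the pointwise bounds

$$\|F-F^t\|_{\ell^1}\le Ct^s,\qquad\|\partial_1\cdots\partial_kF^t\|_{\ell^1}\le Ct^{s-k}.$$

Since $\sup|F_j^t|\le\int|\partial_1\cdots\partial_kF_j^t|$, we get $\sum_j\sup|F_j^t|\le Ct^{s-k}$. The sum in the lemma is therefore at most $C(t^{s-k}+Jt^s)$. Take $t=J^{-1/k}$. ■

*Proof of Theorem 3:* We may assume $s\le k$. The numbers $2^j\psi(w/2^j)/w$ decay geometrically as $j$ moves away from $\log_2w$. Hence

$$\sum_{j\ge1}j^a2^j\psi(w/2^j)\le Cw\log^a(e^2+w)\le CW.$$

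It follows that $F_j(\theta)=j^a2^jb_{2^j}(\theta)$ defines an $s$-smooth map into $\ell^1$, as the image of $\tilde\nu_\theta$ under a bounded linear map. Since $b_n$ is nonincreasing in $n$,

$$\sum_{n\ge2}\sup_Db_n\le\sum_{j\ge1}j^{-a}\sup_DF_j.$$

For $s=k$ this is finite by Lemma 7. For $s<k$, the indices $2^l\le j<2^{l+1}$ contribute at most $C2^{l(1-s/k-a)}$, which is summable. Thus (19) holds and Proposition 1 applies. ■

Under strong monotonicity, any improvement of $s$ or $a$ removes the example of Theorem 2, whatever the dimension.

***Theorem 4:*** Let Assumptions 1, 2, 3($s$), 4($a$), 5 and 6 hold, with $s\ge1$ and $0\le a\le1$. If $s>1$ or $a>0$, then for every initial condition (1) has the averaging property and $\theta_n\to\theta^*$ almost surely.

*Proof:* We verify (19). If $s>1$, we may assume $s\le2$, and we choose $p<s$. Otherwise we choose $p$ so close to $1$ that $ap/(p-1)>1$. All estimates below are for sufficiently large $n$.

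*Step 1: Roots of the truncated mean fields.* Put $h^n_\theta=\mu^*_\theta(\chi_nf_\theta)$. By Assumption 4($a$) and Lemma 5 with $\Phi_n=(w-n)^+$, both the supremum and the Lipschitz constant of $h^n-h$ on $D$ tend to zero.

Thus $h^n$ satisfies Assumption 6 with constant $\kappa_0/2$ and points inwards on $\partial B$. By Brouwer's theorem it has a zero $z_n\in B$, and strong monotonicity gives $z_n\to\theta^*$. Using Assumption 5 outside $B$, we find $\kappa>0$ such that

$$\langle h^n_\theta,\theta-z_n\rangle\le-\kappa|\theta-z_n|^2,\qquad\theta\in D.\tag{21}$$

Since $0\le w(\chi_{n+1}-\chi_n)\le\psi(w/n)$, we also have

$$|z_{n+1}-z_n|\le C|h^{n+1}_{z_n}-h^n_{z_n}|\le Cb_n(z_n).\tag{22}$$

*Step 2: The roots trace a path of finite length.* For $N<N'$,

$$\sum_{n=N}^{N'}b_n(z_n)=\sum_{n=N}^{N'}b_n(z_N)+\sum_{j=N}^{N'-1}\sum_{n=j+1}^{N'}\big(b_n(z_{j+1})-b_n(z_j)\big).$$

Apply Lemma 5 with $\Phi_j=\sum_{n>j}\psi(w/n)$. The inner sum is $o(1)|z_{j+1}-z_j|$ as $j\to\infty$, uniformly in $N'$. By (22), for large $N$ the double sum is at most half of the left side. Hence (14) gives

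$$\sum_nb_n(z_n)<\infty,\qquad\sum_n|z_{n+1}-z_n|<\infty.\tag{23}$$

*Step 3: Comparison with the roots.* We claim that for every $\eta>0$ there is a summable sequence $\varepsilon_n\ge0$ such that

$$b_n(\theta)\le\varepsilon_n+\eta|\xi|^p/n,\qquad\theta\in D,\quad\xi=\theta-z_n.\tag{24}$$

Suppose $s>1$. The functions $nb_n$ are nonnegative and uniformly $s$-smooth. As in Glaeser's inequality [7], positivity removes the linear term: for small $|\xi|$,

$$nb_n(z_n+\xi)\le nb_n(z_n+\xi)+nb_n(z_n-\xi)\le2nb_n(z_n)+C|\xi|^s.$$

Since $p<s$, this proves (24) for $|\xi|\le t$, with some $t=t(\eta)>0$. For $|\xi|>t$ it follows from (14).

Suppose instead $a>0$. Considering $w\le\sqrt n$ and $w>\sqrt n$ separately gives $\|n\psi(w/n)\|\le C\log^{-a}n$. By Young's inequality,

$$nb_n(\theta)-nb_n(z_n)\le C|\xi|\log^{-a}n\le\eta|\xi|^p+C_\eta(\log n)^{-ap/(p-1)}.$$

This proves (24), by (23) and the choice of $p$.

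*Step 4: A supermartingale.* Consider a cycle starting from $(n,\theta)$, and let $\theta^+$ be the parameter at its end. The gradient $G$ of $|\cdot|^p$ is $(p-1)$-Hölder continuous, so

$$|x+x'|^p\le|x|^p+\langle G(x),x'\rangle+C|x'|^p.$$

Apply this at each step of the cycle, using that $\Pi$ is nonexpansive. On $\{S\le\delta n\}$, replacing each gradient by $G(\xi)$ costs at most $C(S/n)^p$ in total, by (15). Replacing each increment by $f_\theta(Y_i)/n$ costs at most $C(S/n)^2$, since the cycle has length at most $CS$. Hence on this event

$$|\theta^+-z_n|^p\le|\xi|^p+\frac1n\Big\langle G(\xi),\sum_if_\theta(Y_i)\Big\rangle+C(S/n)^p.$$

On the complement, the left side is bounded. Lemma 6, (21), $\nu_\theta(1)\ge1$ and (24) with small $\eta$ give

$$\begin{aligned}\mathbb E|\theta^+-z_n|^p&\le|\xi|^p+\frac{\nu_\theta(1)}n\langle G(\xi),h^n_\theta\rangle+Cb_n(\theta)\\&\le(1-\kappa/n)|\xi|^p+C\varepsilon_n.\end{aligned}$$

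Therefore, for a large constant $C$ and from some index $m$ on,

$$|\hat\theta_m-z_{T_m}|^p+C\sum_{n\ge T_m}\big(\varepsilon_n+|z_{n+1}-z_n|\big)$$

is a bounded nonnegative supermartingale. Its conditional decrement is at least $\kappa|\hat\theta_m-z_{T_m}|^p/T_m$. These decrements are almost surely summable, so (24) yields (19). ■

The four theorems together give the complete classification.

***Corollary 1:*** Fix $k\ge1$, $s\ge1$ and $0\le a\le1$.

(i) Assumptions 1, 2, 3($s$), 4($a$) and 5 imply that (1) converges almost surely to $\theta^*$ if and only if $s\ge k$ or $a+s/k>1$.

(ii) With Assumption 6 added, they imply it if and only if $k=1$, $s>1$ or $a>0$.

*Proof:* Part (i) follows from Theorems 1 and 3. In part (ii), sufficiency follows from Theorem 3 for $k=1$ and from Theorem 4 otherwise. Necessity is Theorem 2 with $\bar h(\theta)=-\theta$. ■

## V. Discussion

For updates as large as $V$, the conditions of [4] control $\sup_\theta\sum_nb_n(\theta)$, which is the relevant quantity for a frozen parameter. An adaptive algorithm can collect different terms of this series at different parameter values. Lemma 7 limits what can be collected in this way, and the curve of Lemma 1 shows that the resulting threshold is exact. Strong monotonicity, together with any gain in $s$ or $a$, keeps the iterates near a deterministic path of finite length, and the dimension then drops out.

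The scope of the results should be kept in mind. The higher smoothness in Corollary 1 is imposed on the kernel only. The update $f_\theta$ is Lipschitz continuous in $\theta$, as in [4], and no more than this is claimed for the mean field of Theorem 1. We have not determined the threshold in part (i) for the smaller class of infinitely differentiable mean fields. Our convergence proofs use the one-step Assumptions 1 and 2, and do not cover the $r$-step relaxation in [4, Section IV]. Finally, all results concern the projected recursion with gain $1/n$, and they give no rate of convergence.
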